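# Sparse Reconstruction of Directed Graph Signals via Hitting-Time Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph sampling theory usually starts from a low-dimensional subspace of slowly varying signals. On a directed graph no such subspace is at hand, and smoothness is measured by the size of $Lx$, where $L$ is the random-walk Laplacian. We prove that this measure itself yields a subspace model. Every strongly connected directed graph has a single subspace of polylogarithmic dimension that fits every signal locally, at every scale. Averaged over the stationary distribution, the error of the best fit along a $t$-step random walk is $\tilde O(t)$ times the stationary $\ell_1$ norm of $Lx$. Throughout, logarithms are of the reciprocal of the smallest stationary edge probability.

We derive two consequences for graphs with $N$ nodes. First, for every sampling set, an interpolation matrix with $\tilde O(N)$ nonzero entries attains the noiseless minimax error in the stationary $\ell_1$ norm, up to a polylogarithmic factor. Second, a randomized nearly-linear time algorithm finds a reweighted subgraph that preserves the graph shift variation $\|Lx\|_2^2$ of all signals to relative error $O(\epsilon)$, and hence the E-optimality objective of all sampling sets. The subgraph has $\tilde O(N/\epsilon^2)$ edges for unweighted regular directed graphs. In general its size also depends polynomially on how uneven the stationary distribution and the edge weights are, and we show that such a dependence is necessary.

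## 1. Introduction

*Graph signal processing* (GSP) studies data attached to the nodes of a network. In follower, citation and traffic networks, influence runs one way along an edge, so the graph is directed. A basic task is to observe a signal at some nodes and reconstruct it at the others.

Work on this task uses two kinds of prior. The first is *bandlimitedness*: the signal lies in a fixed low-dimensional space of eigenvectors [2, 3]. The second is *smoothness*: some variation of the signal is small [4]. For directed graphs, variation is usually the $\ell_1$ or squared $\ell_2$ distance between a signal and its shift [5, 6]. Li, Zhao and Cheung [1] used the latter, called *graph shift variation* (GSV), to pose a sampling problem without defining directed frequencies. This avoids complex eigenvalues and Jordan blocks, but leaves no subspace in which to interpolate. Their algorithm is also linear in the number of nodes only when the graph is sparse.

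The difficulty is that shift variation is a second-order quantity. For the slowest sinusoid on an undirected $N$-cycle, neighboring values differ by about $1/N$, whereas $Lx$ has size $1/N^2$. An approximation with error comparable to $Lx$ must therefore reproduce the locally linear part of the signal. On an arbitrary directed graph it is unclear what this part is, or how many dimensions it has.

Earlier answers assume some geometry. Dimension bounds for harmonic functions and martingales use volume growth conditions, together with symmetry or Poincaré inequalities [7–10]. Heat kernel coordinates [11] are built on manifolds. Spectral sparsification [12] and its directed versions [13–15] need no geometry, but their guarantees are first order. On a real unit eigenvector with small eigenvalue $\lambda$, they allow an error of order $\epsilon\sqrt\lambda$ in $Lx$, whereas $Lx$ itself has size $\lambda$.

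In this work we show that no geometric assumption is needed. Specifically, on every strongly connected directed graph, polylogarithmically many combinations of hitting-time vectors serve as global coordinates. In these coordinates every signal is locally affine at every scale, up to an average error controlled by its variation (Theorem 1). This gives sparse, nearly minimax $\ell_1$ interpolation from any sampling set (Theorem 2). It also gives a nearly-linear time algorithm for sparsifying GSV (Theorem 3), which reduces the sampling problem of [1] on regular graphs to sparse graphs. *We know of no earlier low-dimensional model of smooth signals that holds on all strongly connected directed graphs.*

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a strongly connected directed graph with $N\ge2$ nodes and positive edge weights. Let $D$ be its out-degree matrix, $P=D^{-1}W$, and $L=I-P$ (written $L_{rw}$ in [1]). The random walk $X_0,X_1,\dots$ has transition matrix $P$ and stationary distribution $\pi$. Put
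$$\phi=\min_{(i,j)\in\mathcal E}\pi_iP_{ij},\qquad \ell=\lceil 7+5\log_2(1/\phi)\rceil .$$
Then $\phi\le\pi_{\min}\le1/N$. The notation $\tilde O$ hides a fixed power of $\ell$. For an unweighted regular graph, in which all in-degrees and out-degrees are equal, $\ell=O(\log N)$.

Write $\|x\|_\pi=\sum_i\pi_i|x_i|$. The *total variation* of $x$ is $\mathrm{TV}(x)=\|Lx\|_\pi$, and its GSV is $\|Lx\|_2^2$.

Let $h_y(i)$ be the expected time to hit $y$ from $i$. Then $Lh_y=\mathbf 1-e_y/\pi_y$, where $e_y$ is a standard basis vector. Since $\pi^\top L=0$ and the kernel of $L$ consists of the constants,
$$\mathrm{TV}(h_y)\le2,\qquad x=\text{constant}-\sum_y\pi_y(Lx)_y\,h_y. \tag{1}$$

We also use the crude bound
$$\mathrm{osc}(x):=\max x-\min x\le\phi^{-2}\,\mathrm{TV}(x). \tag{2}$$
To see it, take an edge $(i,j)$ with $x_j>x_i$, and let $z=x-x_i\mathbf 1$ and $A=\{z>0\}$. For the stationary walk,
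$$\sum_{k\in A}\pi_k(Lx)_k=\mathbb E\big[z_+(X_1)-z(X_1)1_A(X_0)\big]\ge\phi\,(x_j-x_i),$$
because the integrand is nonnegative. Now sum along a path from a minimum of $x$ to a maximum.

## 3. Problem Formulation

We first define what it means for a subspace to fit a signal locally. We then state the two reconstruction problems to which this notion applies.

### 3.1 Local Signal Model

For a node $i$ and an integer $t\ge1$, define the seminorm
$$\|x\|_{i,t}=\Big(P^t|x|+\sum_{k<t}P^k|Lx|\Big)_i .$$
Since $|x|\le P|x|+|Lx|$, the process $|x|(X_k)+\sum_{m<k}|Lx|(X_m)$ is a submartingale. Hence $\|x\|_{i,t}$ is nondecreasing in $t$, and
$$\mathbb E_i|x(X_\tau)|\le\|x\|_{i,t}\quad\text{for every stopping time }\tau\le t. \tag{3}$$
The *local fitting error* of a subspace $\mathcal B\subseteq\mathbb R^N$ is
$$\mathrm{err}_t(x,\mathcal B)=\sum_i\pi_i\min_{f\in\mathcal B}\|x-f\|_{i,t}.$$
It is a seminorm in $x$. As in a Taylor expansion, the fit $f$ may vary with $i$, but the space $\mathcal B$ may not.

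### 3.2 Signal Reconstruction from Samples

**Interpolation.** Let $\mathcal S$ be a nonempty sampling set with sampling matrix $H$. Its minimax error is
$$\mathrm{opt}(\mathcal S)=\inf_\Phi\ \sup_{\mathrm{TV}(x)\le1}\|x-\Phi(Hx)\|_\pi ,$$
where $\Phi$ ranges over all maps, linear or not. A general linear $\Phi$ has $N|\mathcal S|$ entries. We ask whether a sparse one does almost as well.

**Reconstruction with the GSV prior.** Given observations $y$ and $\mu>0$, the estimate used in [1] is $x^*=C^{-1}H^\top y$, where $C=H^\top H+\mu L^\top L$. Sampling sets are ranked by the E-optimality objective $\lambda_{\min}(C)$.

Call a row-stochastic matrix $\tilde P$ supported on $\mathcal E$ an *$\epsilon$-sparsifier* if $\tilde L=I-\tilde P$ satisfies
$$\|(\tilde L-L)x\|_2\le\epsilon\|Lx\|_2\quad\text{for all }x. \tag{4}$$
For $\epsilon\le1$, the corresponding matrix $\tilde C$ then obeys
$$(1-\epsilon)^2C\preceq\tilde C\preceq(1+\epsilon)^2C$$
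for all $H$ and $\mu$ at once. Thus one sparsifier preserves the objective of every sampling set and preconditions every reconstruction system. We ask how few edges it can have.

## 4. The Proposed Hitting-Time Coordinate Method

We first construct the subspace, and then apply it to interpolation and to sparsification.

### 4.1 Construction of the Coordinates

**Algorithm 1 (Hitting-time coordinates).** Start with $\mathcal B=\mathrm{span}\{\mathbf 1\}$ and $Y=\mathcal V$. While $Y$ is nonempty:

1. Add to $\mathcal B$ a batch of $\Theta(\ell^{20})$ signals $\sum_{y\in Y}\xi_yh_y$, with independent standard Cauchy coefficients.
2. For each $y\in Y$, compute the score $\sum_t\mathrm{err}_t(h_y,\mathcal B)/t$, summed over the powers of two $t\le2\phi^{-2}$.
3. Remove from $Y$ the $\lceil|Y|/2\rceil$ nodes with the lowest scores.

The algorithm solves polynomially many linear systems and linear programs. Fitting to smooth test vectors is familiar from bootstrap multigrid [16], and Cauchy combinations from $\ell_1$ low-rank approximation [17].

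**Theorem 1.** *Every strongly connected directed graph has a subspace $\mathcal B\ni\mathbf 1$ of dimension at most $r=O(\ell^{21})$ such that, with $\Lambda=O(\ell^{29})$,*
$$\mathrm{err}_t(x,\mathcal B)\le\Lambda\,t\,\mathrm{TV}(x)\qquad\text{for all }x\in\mathbb R^N\text{ and all }t\ge1.$$
*Algorithm 1 finds such a subspace with probability at least $2/3$.*

Appendix A contains the proof. Its main step concerns how the endpoint of a long walk depends on one earlier step, given the node from which that step was taken. We show that this dependence is close to low rank, with errors whose sum over all steps is only polylogarithmic.

### 4.2 Sparse Interpolation

**Theorem 2.** *For every strongly connected directed graph and every nonempty sampling set $\mathcal S$, there is a row-stochastic matrix $\Phi$ with at most $(r+1)N$ nonzero entries such that*
$$\|x-\Phi Hx\|_\pi\le O(\Lambda\ell)\,\mathrm{opt}(\mathcal S)\,\mathrm{TV}(x)\qquad\text{for all }x.$$

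Thus the average node needs only a convex combination of polylogarithmically many samples. The proof, in Appendix B, uses the same coordinates for every $\mathcal S$.

### 4.3 Sparsification of the GSV Prior

Let $\Delta$ be the largest number of out-neighbors of a node. Define
$$\kappa=\pi_{\max}/\pi_{\min},\qquad\omega=\Delta\max_{i,j}P_{ij}\in[1,N].$$
Both equal $1$ on unweighted regular graphs.

**Theorem 3.** *Given a strongly connected directed graph, its parameters $\kappa$ and $\ell$, and $0<\epsilon\le1$, Algorithm 2 uses $\tilde O(|\mathcal E|)$ arithmetic operations. With probability at least $2/3$, it returns an $\epsilon$-sparsifier whose number of edges is*
$$\tilde O\Big(N\Big(\frac{\kappa^2}{\epsilon^2}+\frac{\kappa\sqrt\omega}{\epsilon}\Big)\Big). \tag{5}$$

Let $Z$ be the group inverse of $L$, so that $ZL=LZ=I-\mathbf 1\pi^\top$ and $\pi^\top Z=0$. For a large constant $c_0$, set
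$$q=\lceil\log_2N\rceil,\qquad b=4(q+2)r,\qquad\gamma=3\Lambda\kappa,$$
$$\delta=\frac{\ell^{-c_0}}{\kappa/\epsilon^2+\sqrt\omega/\epsilon},\qquad\sigma^2=2\gamma\delta+2\omega\delta^2,\qquad m^*=\frac{80(q+2)\gamma N}{\delta}.$$

The algorithm divides the edges into groups and maintains an orthogonal projection $\Pi$ that is block diagonal over the groups. To *shrink* $\Pi$ is to replace it by another such projection with a smaller range. The *estimate* of a Frobenius norm $\|\Pi F\|_F$ is $\|\Pi F\Xi\|_F$, where $\Xi$ is a fresh normalized Gaussian matrix with $O(b+\ell)$ columns.

**Algorithm 2 (GSV sparsification).** Start with weights $w=P$. While more than $m^*$ weights are positive, and for at most $R=\lceil32b\ln N\rceil$ rounds:

1. At each node, split the out-edges of positive weight into groups of $b$, leaving fewer than $b$ aside. Let $m'$ be the number of grouped edges, and $d_0=\lfloor m'/(2q+4)\rfloor$. Let $M$ have one row $w_{ij}e_j^\top Z$ for each grouped edge $(i,j)$.
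2. Let $\Pi$ project onto the vectors $s$ with $\sum_{e\in G}w_es_e=0$ for every group $G$.
3. Shrink $\Pi$ by as few dimensions as possible so that, at each node, the rows of $\Pi M$ have estimated Frobenius norm at most $3\sigma$.
4. For $p=0,\dots,q-1$, let $\Theta_p=(\Pi M)^\top(\Pi M)(\Pi M)^\top\cdots$, with $p$ factors. Holding $\Theta_p$ fixed, shrink $\Pi$ by at most $d_0$ dimensions so as to minimize the estimate of $\|\Pi M\Theta_p\|_F$.
5. In each group $G$ where $\Pi$ is nonzero, choose $s_G$ in its range, supported on $G$, with $\|s_G\|_\infty=1$. Draw an independent random sign $\chi_G$, and multiply $w_e$ by $1+\chi_Gs_G(e)$ for each $e\in G$.

Steps 3 and 4 amount to deleting leading singular directions of small matrices, one per group. Step 5 is a rounding step of the kind used in balanced sampling [18]. The trace-power potential behind Step 4 has been used in robust estimation [19]. The analysis is in Appendix C.

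## 5. Lower Bounds

We now show that the parameters in (5) cannot be removed.

**Proposition 1.** *Let $n\ge4$ and $k\ge2$ be integers, $\kappa\ge1$ and $0<\epsilon\le1$. There is a strongly connected graph with $N=\Theta(kn)$, stationary ratio $\kappa$ and $\omega\in[n,2n]$, all of whose $\epsilon$-sparsifiers have $\Omega(N\min\{\omega,\kappa\sqrt\omega/\epsilon\})$ edges. Also, every $\epsilon$-sparsifier of the complete graph has $\Omega(N\min\{N,\epsilon^{-2}\})$ edges.*

*Proof.* Let $d=\lfloor\min\{n/2,\kappa\sqrt n/(2\epsilon)\}\rfloor$ and $\eta=d/(2n\kappa)$. Arrange $k$ copies of a gadget in a ring. Each copy has $d$ hubs and $n$ pairs of leaves. A hub moves to a uniform leaf of its copy. A leaf moves to its partner with probability $1-2\eta$, to its counterpart in the next copy with probability $\eta$, and to each hub of its copy with probability $\eta/d$. The balance equations give $\pi_{\rm leaf}=\kappa\pi_{\rm hub}$, and $\omega=2n(1-2\eta)$.

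Suppose that a hub $i$ keeps at most $n/2$ edges, and let $c_j$ be its new total weight on pair $j$. Then $a=\sum_j(c_j-1/n)^2\ge1/n$. Let $x$ equal $c_j-1/n$ on pair $j$ of this copy, and zero elsewhere. We have
$$(Lx)_i=0,\qquad(\tilde Lx)_i=-a,\qquad\|Lx\|_2^2=10\eta^2a.$$
So (4) requires $n^{-1/2}\le\sqrt{10}\,\epsilon\eta$, contradicting the choice of $d$. Hence at least $kdn/2\ge Nd/5$ edges remain.

On the complete graph, (4) gives $\|\tilde P-P\|_2\le2\epsilon$. A row of $\tilde P$ with $m$ nonzero entries has squared distance at least $1/m-1/(N-1)$ from the same row of $P$. This proves the second claim. ∎

As a worst-case bound, (5), capped at $N^2$, is therefore tight up to polylogarithmic factors when $\kappa=1$ or $\kappa\le\epsilon\sqrt\omega$. Taking $k=2$ and $\kappa=\sqrt n$ shows that some directed graphs need $\Omega(N^2)$ edges.

## 6. Conclusion

We showed that smooth signals on any strongly connected directed graph are locally close to one subspace of polylogarithmic dimension. This gives sparse, nearly minimax interpolation in the stationary $\ell_1$ norm. It also gives fast sparsification of the GSV prior, with nearly linear size on regular graphs. The results are theoretical: the powers of $\ell$ are large, and we have not optimized them.

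## Appendix A. Proof of Theorem 1

The proof uses four lemmas. In the first two, $Q$ is any stochastic matrix with stationary distribution $\pi$, and $X_0,\dots,X_T$ is its stationary chain. The horizon $T$ is a power of two with $32T/\pi_{\min}\le2^\ell$.

Call $s\in\{0,\dots,T-1\}$ a *start*. A *block* of level $c$ is a set of starts $\{k2^c,\dots,(k+1)2^c-1\}$, and its *end time* is $(k+1)2^c$. There are fewer than $\ell$ levels. Let $u_c(s)$ be the end time of the level-$c$ block containing $s$.

A *marking scheme* gives each start random levels $a_0(s)=0,a_1(s),a_2(s),\dots$. When $a_g(s)$ is finite, the $g$-th *mark* of $s$ is
$$\zeta_g(s)=\big(a_g(s),\,X_{u_{a_g(s)}(s)}\big).$$
The scheme is specified by deterministic sets $\Gamma(s,i,g,c)$. The level $a_{g+1}(s)$ is the least $c>a_g(s)$ with
$$(\zeta_g(s),X_{u_c(s)})\in\Gamma(s,X_s,g,c),$$
and is $\infty$ if there is none. The marks of $s$ depend only on the path from time $s$ onward. Given $X_s$, they form a Markov chain.

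**Lemma 1.** *Let $B=288\ell^4$ and $\beta=3\cdot2^{14}\ell^5$. There is a marking scheme with the following properties.*

*(i) For all $s,i,g$, there is a probability vector $\alpha$ such that, for all possible marks $z,z'$,*
$$\Pr\big(\zeta_g(s)=z\mid X_s=i,\ \zeta_{g+1}(s)=z'\big)\le\beta\,\alpha(z).$$

*(ii) For all $g$,*
$$\mathbb E\big[\#\{s:a_g(s)<\infty=a_{g+1}(s)\}\mid X_T\big]\le16\ell^2B^g.$$

*Proof.* We choose the sets $\Gamma$ by induction on $g$, and for each $g$ by induction on the level. Only $g<\ell$ matters. In this proof, write $b=B^g$ and $M=16\ell^2b$.

Let $\Omega_g$ be the event that, for every $c$, each level-$c$ block has at most $b$ starts with $a_g(s)=c$. The induction hypothesis is $\Pr(\Omega_g^c)\le2gT2^{-3\ell}$. It holds for $g=0$, and it implies $T\Pr(\Omega_g^c)\le\pi_{\min}$.

For a block $J$ of level $c$ and end time $u$, let $w(J)$ count the $s\in J$ with $a_g(s)\le c<a_{g+1}(s)$. We will ensure that
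$$\mathbb E[w(J)\mid X_u]\le M. \tag{6}$$
This is trivial at level $0$, and at the top level it is (ii). Fix $J$, and assume (6) at lower levels.

**Two counting facts.** Let $\tau_s=u_{a_g(s)}(s)$, or $\infty$ if there is no $g$-th mark. This is a stopping time.

For $s<t$ in $J$, let $c'$ be the level of the largest block containing $s$ but not $t$. Let $V_{s,t}$ be the event $a_g(s)\le c'<a_{g+1}(s)$, which depends only on $X_s,\dots,X_t$. Note that $\tau_s\le t$ is equivalent to $a_g(s)\le c'$. The starts of $J$ before $t$ split into at most $\ell$ such largest blocks. By (6) and the Markov property,
$$\mathbb E\Big[\sum_{s\in J,\,s<t}1_{V_{s,t}}\ \Big|\ X_t,\dots,X_T\Big]\le\ell M. \tag{7}$$
If $s<t<\tau_s<\infty$, then $s$ lies in the level-$a_g(s)$ block containing $t$. Hence, on $\Omega_g$,
$$\#\{s<t:\ t<\tau_s<\infty\}\le(\ell-1)b. \tag{8}$$

**Pending starts.** Begin with the sets $\Gamma(s,i,g,c)$, $s\in J$, empty. We enlarge them in steps. Call $s\in J$ *pending* if $a_g(s)<c<a_{g+1}(s)$ under the current sets. Let $Y$ be the set of nodes $y$ for which the expected number of pending starts, given $X_u=y$, exceeds $M/2$.

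Given $X_u$, the expected number of starts in $J$ with $a_g(s)=c$ is at most $b+1$. So (6) holds once $Y$ is empty. Otherwise, put
$$A_s=\{s\text{ is pending},\ X_u\in Y\},\qquad m=\sum_{s\in J}\Pr(A_s)>\tfrac12M\pi(Y).$$
We describe a step that removes a quarter of this mass.

**Forecasts of the endpoint.** Define
$$\Psi_s(t,y)=\Pr(X_u=y\mid A_s,X_0,\dots,X_t),$$
with value $0$ when $\Pr(A_s\mid X_0,\dots,X_t)=0$. On $A_s$, let $\psi_s(y)=\Psi_s(\tau_s,y)$. By the Markov property,
$$\psi_s(y)=\Pr(X_u=y\mid A_s,X_s,\zeta_g(s)).$$
Call $s$ *stable* if $A_s$ holds and
$$\psi_s(X_u)\ge\frac1{8N},\qquad\Psi_s(t,X_u)\ge\frac{\psi_s(X_u)}8\quad\text{for all }t\in[\tau_s,u].$$
Given $A_s$, the first condition fails with probability at most $1/8$. So does the second. Indeed, let $t_y$ be the first $t\ge\tau_s$ with $\Psi_s(t,y)<\psi_s(y)/8$. Then
$$\Pr(t_y\le u,\,X_u=y\mid A_s)=\mathbb E[\Psi_s(t_y,y)1_{t_y\le u}\mid A_s]\le\tfrac18\mathbb E[\psi_s(y)\mid A_s],$$
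and we sum over $y$. The expected number of stable starts is therefore at least $3m/4$.

**Comparison with earlier forecasts.** For $t\in J$, put
$$R_t(y)=\sum_{s\in J:\,\tau_s\le t}\Psi_s(t,y),\qquad q_{t,i}(y)=\mathbb E[R_t(y)\mid X_t=i].$$
A nonzero term of $R_t$ forces $V_{s,t}$. So (7) gives $\sum_yq_{t,i}(y)\le\ell M$.

Sort the stable starts into at most $\ell$ classes according to $\lfloor\log_2\psi_s(X_u)\rfloor$. Suppose that $\Omega_g$ holds and a stable $t$ has at least $\ell b$ predecessors in its class. By (8), at least $b$ of them have $\tau_s\le t$. Their stability gives
$$R_t(X_u)\ge b\,\psi_t(X_u)/16 .$$
On $\Omega_g$, this holds for all but $\ell^2b$ stable starts. There are no stable starts unless $X_u\in Y$.

The function $R_t(\cdot)$ depends on the path up to time $t$, whereas $A_t$ and $X_u$ depend on the path from time $t$ onward. By conditional independence and Markov's inequality,
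$$\Pr\big(A_t,\ R_t(X_u)>8q_{t,X_t}(X_u)\big)\le\Pr(A_t)/8 .$$
Hence the expected number of $t\in J$ for which $A_t$ holds and
$$\psi_t(X_u)\le128\,q_{t,X_t}(X_u)/b \tag{9}$$
is at least $5m/8-\ell^2b\,\pi(Y)-\pi_{\min}\ge3m/8$.

**Enlarging the sets.** Fix $t$ and $i$, and let
$$\nu(z,y)=\Pr(A_t,\ X_t=i,\ \zeta_g(t)=z,\ X_u=y).$$
Let $|\nu|$ be its total mass, which we may assume is positive, and let $\alpha$ be its normalized $z$-marginal. A pair $(z,y)$ of positive mass satisfies (9) exactly when
$$\nu(z,y)\le128\,|\nu|\,\alpha(z)\,q_{t,i}(y)/b .$$
Among these pairs, discard every column $y$ whose pairs have total mass below $|\nu|q_{t,i}(y)/(8\ell M)$. This discards mass at most $|\nu|/8$. Add the remaining pairs to $\Gamma(t,i,g,c)$. The restriction $\nu'$ of $\nu$ to them satisfies
$$\nu'(z,y)\le2^{14}\ell^3\,\alpha(z)\sum_{z''}\nu'(z'',y). \tag{10}$$

Doing this for all $t,i$ removes mass at least $m/4$, and $Y$ can only shrink. Since $\pi_{\min}\le m\le T$ whenever $Y$ is nonempty, at most $3\ell$ steps occur. This proves (6).

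For fixed $s,i,g$, the joint law of $\zeta_g(s)$ and $\zeta_{g+1}(s)$ on $\{X_s=i\}$ is made up of at most $3\ell^2$ pieces $\nu'$, one per level and step. Summing (10) proves (i), with $\alpha$ the average of the corresponding vectors.

**The next induction hypothesis.** We use a moment argument in the style of Khas'minskii [20]. Let $p=3\ell$. Call $s_1<\dots<s_p$ in $J$ *linked* if every $V_{s_k,s_{k+1}}$ holds and $s_p$ is counted by $w(J)$. Sum over $s_1$, then $s_2$, and so on, using (7) and finally (6). The expected number of linked tuples is at most $(\ell M)^p$.

Suppose that $\Omega_g$ holds and $w(J)\ge3p\ell M$. Form $p$ consecutive groups of $3\ell M$ counted starts. By (8), in each group but the last, at least $2\ell M$ starts have $\tau_s$ no later than the first start of the next group. This gives at least $(2\ell M)^p$ linked tuples. The event therefore has probability at most $2^{-p}$.

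There are fewer than $2T$ blocks. A start of a level-$c$ block with $a_{g+1}(s)=c$ is counted by $w(J')$ for one of the two halves $J'$ of that block. Since $2\cdot3p\ell M=B^{g+1}$, we get $\Pr(\Omega_{g+1}^c)\le\Pr(\Omega_g^c)+2T2^{-3\ell}$. ∎

For a subspace $U$, write $d_i(x,U)=\min_{f\in U}\sum_jQ_{ij}|x_j-f_j|$.

**Lemma 2.** *There are subspaces $U_{k,i}$, for $0\le k<T$ and $i\in\mathcal V$, of dimension $O(\ell^{19})$, such that for every $y$,*
$$\sum_{k<T}\sum_i\pi_i\,d_i(Q^ke_y,U_{k,i})\le O(\ell^6)\,\pi_y .$$

*Proof.* Fix $i$ and $s=T-1-k$, and use the scheme of Lemma 1. Let
$$F_g(z,z')=\Pr(\zeta_g=z\mid X_s=i,\ \zeta_{g+1}=z')\le\beta\alpha_g(z),$$
with impossible columns set to zero. Identify $\zeta_0$ with $X_{s+1}$. The vector with entries
$$\pi_iQ_{ij}(Q^ke_y)_j=\Pr(X_s=i,\ X_{s+1}=j,\ X_T=y)$$
can be split according to the last mark. By the Markov property, it equals
$$\sum_{g,z}\Pr(X_s=i,\ \zeta_g=z,\ a_{g+1}=\infty,\ X_T=y)\;F_0\cdots F_{g-1}e_z. \tag{11}$$

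On vectors supported where $\alpha_g>0$, define the Hilbert norm $\|v\|_g^2=\sum_zv(z)^2/\alpha_g(z)$. Then $\|v\|_1\le\|v\|_g$ and $\|F_ge_{z'}\|_g^2\le\beta$. As a map from norm $g+1$ to norm $g$, the matrix $F_g$ has squared Hilbert–Schmidt norm
$$\sum_{z'}\alpha_{g+1}(z')\|F_ge_{z'}\|_g^2\le\beta .$$
Truncating its singular value decomposition gives $F_g=F'_g+F''_g$, where $F'_g$ has rank at most $4\beta^2B^2$ and $\|F''_g\|\le1/(2B\sqrt\beta)$.

Let $U$ be the sum over $g$ of the ranges of $F''_0\cdots F''_{g-1}F'_g$. Its dimension is $O(\ell^{19})$. For $g\ge2$, telescoping shows that $F_0\cdots F_{g-1}e_z$ is congruent modulo $U$ to $F''_0\cdots F''_{g-2}F_{g-1}e_z$. Its $\ell_1$ distance from $U$ is thus at most $(2B)^{1-g}$. The same bound is trivial for $g=0,1$.

Obtain $U_{k,i}$ from $U$ by dividing coordinate $j$ by $Q_{ij}$ wherever $Q_{ij}>0$. Summing (11) over $s$ and $i$, and using Lemma 1(ii), bounds the total distance by
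$$\pi_y\sum_g16\ell^2B^g(2B)^{1-g}\le64\ell^2B\,\pi_y .$$
∎

**Lemma 3.** *For every $t\ge1$ and $Y\subseteq\mathcal V$, there are subspaces $U_i$ of dimension $O(\ell^{20})$ with*
$$\sum_{y\in Y}\sum_i\pi_i\min_{f\in U_i}\big(P^t|h_y-f|\big)_i\le O(\ell^7)\,t\,|Y| .$$

*Proof.* Take $Q=(P+P^t)/2$. It suffices to prove the bound for the distances $d_i$. Let $T$ be a power of two in $[2\phi^{-4},4\phi^{-4})$. Lemma 2 applies to every dyadic horizon up to $T$.

For a signal $x$, put $\xi=(I-Q)x$, so that $\|\xi\|_\pi\le t\,\mathrm{TV}(x)$. We have
$$x=\bar x+\sum_{m<T}c_mQ^m\xi,\qquad\bar x=\frac1T\sum_{m<T}Q^mx,\qquad c_m=1-\frac{m+1}T .$$
Since $Q\ge P/2$, the proof of (2) applies to $Q$ with an extra factor $2$. As $(I-Q)\bar x=(x-Q^Tx)/T$, it gives
$$\mathrm{osc}(\bar x)\le2\phi^{-2}\mathrm{osc}(x)/T\le\mathrm{TV}(x).$$
We include the constants in every $U_i$. Then $\bar x$ and the term $m=0$ together contribute at most $2t\,\mathrm{TV}(x)$.

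For each power of two $T'<T$, consider $x'=\sum_{T'\le m<2T'}c_mQ^m\xi$. For every $k<T'$, we can write $x'=Q^k\xi_k$, where $|\xi_k|\le\sum_{m<2T'}Q^m|\xi|$ entrywise. Lemma 2 with horizon $T'$ and the triangle inequality give
$$\sum_{k<T'}\sum_i\pi_i\,d_i(x',U_{k,i})\le O(\ell^6)\cdot2T'\|\xi\|_\pi .$$
Sum this over $x=h_y$, $y\in Y$, and choose the best of the $T'$ values of $k$. Its cost is $O(\ell^6)t|Y|$. Adding to $U_i$ the chosen space for each of the at most $\ell$ values of $T'$ proves the lemma. ∎

The next lemma is a version of the Cauchy sketching argument of [17]. It lets one random subspace replace all the spaces $U_i$.

**Lemma 4.** *Suppose that $m_1,\dots,m_n$, in a finite-dimensional seminormed space, have total distance $C$ from a subspace of dimension $d\ge1$. Draw $O(d+\log(1/\eta))$ combinations $\sum_y\xi_ym_y$ with independent standard Cauchy coefficients. With probability at least $1-\eta$, the total distance of the $m_y$ from their span is $O(Cd\log2n)$.*

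*Proof.* Write $m_y=Ac_y+\rho_y$, with $A$ linear and $\sum_y\|\rho_y\|=C$. Choose the rows of the matrix $c=[c_y]$ to be an Auerbach basis of their span in $\ell_1^n$. Then $\sum_y\|c_y\|_1\le d$, and $\|v^\top c\|_1\ge\|v\|_\infty$ for all $v$.

Call $\xi$ *cheap* if $\sum_y|\xi_y|\|\rho_y\|\le c_1C\log2n$. Truncating the $\xi_y$ at $16n$ and applying Markov's inequality shows that this has probability at least $7/8$, for a suitable constant $c_1$.

If $\|v\|_\infty=1$, then $v^\top c\xi$ is Cauchy with scale at least $1$. So the set $\{\xi\text{ cheap}:v^\top c\xi\ge1\}$ has probability at least $1/8$. These sets form a class of VC dimension at most $d+1$. By the $\varepsilon$-net theorem [21], the stated number of draws meets all of them with probability at least $1-\eta$.

In that case the convex hull of the points $c\xi$, over the cheap draws, contains the unit $\ell_1$ ball. Each $c_y$ is then a nonnegative combination of these points with total weight $\|c_y\|_1$. The same combination of the drawn vectors is within $\|\rho_y\|+c_1\|c_y\|_1C\log2n$ of $m_y$. Sum over $y$. ∎

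*Proof of Theorem 1.* Consider one iteration of Algorithm 1. For a node $i$ and a scale $t$, give pairs $(v,w)\in\mathbb R^N\times\mathbb R^N$ the seminorm $(P^t|v|+\sum_{k<t}P^k|w|)_i$. Let $C_{i,t}$ be the total distance of the pairs $(h_y,Lh_y)$, $y\in Y$, from $U_i\times\{0\}$, with $U_i$ from Lemma 3. Then
$$\sum_i\pi_iC_{i,t}=O(\ell^7)\,t\,|Y|.$$

Apply Lemma 4 with $d=O(\ell^{20})$ and $\eta=2^{-4\ell}$. A union bound covers all nodes, scales and iterations. We obtain
$$\sum_{y\in Y}\mathrm{err}_t(h_y,\mathcal B)=O(\ell^{28})\,t\,|Y|$$
at each of the $O(\ell)$ scales. Every removed node therefore has score $O(\ell^{29})$, and later iterations can only lower it. There are $O(\ell)$ iterations, so $\dim\mathcal B=O(\ell^{21})$.

By (1), the bound extends from the $h_y$ to all signals. Monotonicity in $t$ extends it to all $t\le\phi^{-2}$. For larger $t$, a constant fit and (2) give $\mathrm{err}_t(x,\mathcal B)\le2t\,\mathrm{TV}(x)$. ∎

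## Appendix B. Proof of Theorem 2

The case $\mathcal S=\mathcal V$ is trivial. Otherwise, let $\tau$ be the hitting time of $\mathcal S$, and let $G_{iy}$ be the expected number of visits to $y$ before $\tau$, starting from $i$. Put $\theta=\max_y(\pi^\top G)_y/\pi_y\ge1$.

**A lower bound on the minimax error.** For $y\notin\mathcal S$, the signal $x=Ge_y$ vanishes on $\mathcal S$. The vector $Lx$ equals $e_y$ off $\mathcal S$ and is nonpositive on $\mathcal S$. Since $\pi^\top Lx=0$, we get $\mathrm{TV}(x)=2\pi_y$. The signals $x$ and $-x$ have the same samples, so $\theta\le2\,\mathrm{opt}(\mathcal S)$. Also $\theta\le2\phi^{-2}$, by (2).

**A dense interpolator.** On $\mathcal S^c$, the row vector $v=\pi^\top G$ satisfies $\pi^\top\le v\le\theta\pi^\top$ and
$$vP_{\mathcal S^c\mathcal S^c}=v-\pi^\top\le(1-1/\theta)v.$$
For $t=\lceil\theta\ell\rceil$, it follows that $\Pr_\pi(\tau>t)\le\theta e^{-t/\theta}\le\phi^3$. In particular, $\Pr_i(\tau\le t)\ge1/2$ for all $i$.

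Let $\nu_i$ be the law of $X_\tau$ given $X_0=i$ and $\tau\le t$. Since $x_i-\mathbb E_ix(X_\tau)=(GLx)_i$,
$$\sum_i\pi_i|x_i-\nu_ix|\le\theta\,\mathrm{TV}(x)+\phi^3\mathrm{osc}(x)\le(\theta+1)\mathrm{TV}(x). \tag{12}$$

**Making it sparse.** Let $f_{i,y}\in\mathcal B$ minimize $\|h_y-f\|_{i,t}$. Consider nonnegative row vectors $\Phi_i$, supported on $\mathcal S$, with
$$\Phi_if=\nu_if\qquad(i\in\mathcal V,\ f\in\mathcal B),$$
$$\sum_i\pi_i\Phi_i|h_y-f_{i,y}|=\sum_i\pi_i\nu_i|h_y-f_{i,y}|\qquad(y\in\mathcal V).$$
This system has at most $(r+1)N$ independent equations, and $\Phi_i=\nu_i$ solves it. So it has a basic solution with at most $(r+1)N$ nonzero entries. That solution is row-stochastic because $\mathbf 1\in\mathcal B$. By (3), applied to $\min\{\tau,t\}$, and Theorem 1,
$$\sum_i\pi_i|(\Phi_i-\nu_i)h_y|\le2\sum_i\pi_i\nu_i|h_y-f_{i,y}|\le4\,\mathrm{err}_t(h_y,\mathcal B)\le8\Lambda t .$$
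By (1), the same sum for a general signal $x$ is at most $8\Lambda t\,\mathrm{TV}(x)$. Adding (12) and using $\theta\le2\,\mathrm{opt}(\mathcal S)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We may assume $\epsilon\ge1/N$, since otherwise no round is run. "With high probability" means with probability at least $1-2^{-c\ell}$, for a constant $c$ as large as needed. We use three known results.

- **Gaussian sketches [22].** With high probability, a normalized Gaussian matrix with $O(b+\ell)$ columns preserves all norms in a given $b$-dimensional space within a factor $2$. Applied to each group, this makes our estimates accurate within a factor $2$ for all block-diagonal projections at once.
- **Random signs [23].** For $N\times N$ matrices $A_G$, we have $\Pr(\|\sum\chi_GA_G\|_2\ge z)\le2Ne^{-z^2/2v}$, where $v=\max\{\|\sum A_GA_G^\top\|_2,\|\sum A_G^\top A_G\|_2\}$.
- **Directed Laplacian solvers [24].** With high probability, $Z$ and $Z^\top$ can be applied to a vector to accuracy $\eta$ in $|\mathcal E|\,\mathrm{poly}(\ell,\log(1/\eta))$ operations.

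We first treat the solver as exact.

**Residual vectors.** Column $y$ of $Z$ has total variation at most $2\pi_y$. Let $f_{i,y}\in\mathcal B$ be its best fit at node $i$ for $t=1$. For an edge $e=(i,j)$, define $\rho_e(y)=Z_{jy}-f_{i,y}(j)$. Theorem 1 gives
$$\sum_{e=(i,j)}\pi_iP_e|\rho_e(y)|\le2\Lambda\pi_y.$$
Put $v_e=e_j+P^\top\rho_e$ and $a_e=1+\|\rho_e\|_1$. Using $\pi^\top P=\pi^\top$ and $\Lambda\ge1$, we obtain
$$\sum_eP_e|v_e(y)|\le\gamma,\qquad\sum_eP_ea_e\le\gamma N,\qquad\|v_e\|_1\le a_e,\qquad\|v_e\|_2^2\le2+\frac{2\omega}{\Delta}a_e^2. \tag{13}$$
If a vector $c\perp\mathcal B$ is supported on the out-neighbors of $i$, then $c^\top Z=\sum_jc_j\rho_{ij}^\top$. Hence
$$c^\top Z=c^\top+c^\top ZP=\sum_jc_jv_{ij}^\top. \tag{14}$$
These vectors are used only in the analysis.

**Heavy edges.** The weights stay nonnegative and row-stochastic, and each $w_e$ is a martingale. Call $e$ *heavy* from the first time that $w_ea_e>\delta$, and *light* until then. By the maximal inequality, $e$ ever becomes heavy with probability at most $P_ea_e/\delta$. So with probability at least $0.9$, at most $10\gamma N/\delta$ edges ever do.

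Consider a round that begins with $m>m^*$ edges, with the heavy count within this bound, and with
$$\sum_{e\text{ light}}w_e|v_e(y)|\le2\gamma\quad\text{for all }y. \tag{15}$$
For large $c_0$, we have $m'\ge m-bN\ge m/2$.

Let $V$ have row $w_ev_e^\top$ for each light grouped edge, and a zero row for each heavy one. Its absolute row sums are at most $\delta$, and its absolute column sums are at most $2\gamma$. So $\|V\|_2\le\sigma$. By (13), its rows at any one node have squared Frobenius norm at most $2\delta+2\omega\delta^2\le\sigma^2$.

**Steps 3 and 4.** Consider the vectors $s$ that vanish on heavy edges and satisfy $\sum_{(i,j)\in G}w_{ij}s_{ij}e_j\perp\mathcal B$ in every group $G$. They form a direct sum over the groups, of codimension at most
$$rm'/b+10\gamma N/\delta\le m'/(2q+4).$$
By (14), they satisfy $s^\top M=s^\top V$. Thus any current $\Pi$ can be shrunk by at most $d_0$ dimensions to some $\Pi'$ with $\Pi'M=\Pi'V$.

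Comparison with $\Pi'$ shows that Step 3 removes at most $d_0$ dimensions. From then on, the rows of $\Pi M$ at each node have Frobenius norm $O(\sigma)$.

Let $\Sigma_p=M^\top\Pi M$ after $p$ iterations of Step 4, so that $\Theta_p\Theta_p^\top=\Sigma_p^p$. The same comparison gives
$$\mathrm{tr}(\Sigma_{p+1}\Sigma_p^p)\le16\|V\Theta_p\|_F^2\le16\sigma^2\,\mathrm{tr}\,\Sigma_p^p .$$
Since $0\preceq\Sigma_{p+1}\preceq\Sigma_p$, Jensen's inequality in an eigenbasis of $\Sigma_{p+1}$ shows that the left side is at least $\mathrm{tr}\,\Sigma_{p+1}^{p+1}$. Hence $\mathrm{tr}\,\Sigma_q^q\le N(16\sigma^2)^q$, and $\|\Sigma_q\|_2\le32\sigma^2$.

**Step 5.** In all, at most $(q+2)d_0\le m'/2$ dimensions have been removed. So $\Pi$ is nonzero in at least $m/(4b)$ groups. Each of these independently loses an edge with probability at least $1/2$. With high probability, at least $m/(16b)$ edges disappear, so $R$ rounds suffice.

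If $E$ is the change in the weight matrix during the round, then $EZ=\sum_G\chi_GA_G$. Here $A_G=e_{i(G)}s_G^\top M$, and $i(G)$ is the node of group $G$. Since $\sum_Gs_Gs_G^\top\preceq b\Pi$, Step 3 bounds $\|\sum A_GA_G^\top\|_2$ and Step 4 bounds $\|\sum A_G^\top A_G\|_2$, both by $O(b\sigma^2)$. With high probability,
$$\|EZ\|_2=O(\sigma\sqrt{b\ell})\le\epsilon/R .$$
The last inequality holds for large $c_0$, because $\sigma^2\le8\Lambda\ell^{-c_0}\epsilon^2$.

The left side of (15) increases by at most a sum of independent random signs times coefficients. Each coefficient is at most $b\delta$ in absolute value, and their absolute values sum to at most $2\gamma$. By Hoeffding's inequality, with high probability the increase is $O(\sigma\sqrt{b\ell})\le\gamma/R$ for all $y$. The left side starts at most $\gamma$, so (15) persists through all rounds.

A union bound over the rounds now gives, with probability at least $2/3$, at most $m^*$ edges and $\|(\tilde P-P)Z\|_2\le\epsilon$. The first conclusion is (5). The second gives (4), because $(\tilde P-P)x=(\tilde P-P)ZLx$.

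**Running time.** There are $\tilde O(1)$ rounds. Each makes $\tilde O(1)$ solver calls and performs $\tilde O(1)$ operations per group. By (2), $\|Z\|_2\le2^{O(\ell)}$. Also $\sigma\ge2^{-O(\ell)}$, and each product has $O(\ell)$ factors. Accuracy $2^{-O(\ell^2)}$ therefore perturbs every estimate by less than $\sigma^{q+1}$. This changes only the constants in Steps 3 and 4, and the total cost is $\tilde O(|\mathcal E|)$. ∎
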